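\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Recovering Protected Groups from\\ Ex-Post Group-Fair Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorantla, Deshpande and Louis characterized a distribution $\cD$ over ex-post group-fair top-$k$ rankings. It keeps the order inside each of $\ell$ groups fixed and interleaves the groups at random. One sample from $\cD$ says nothing about which ranks went to which group. We ask how many samples an observer, who sees only the names of the candidates, needs in order to recover the groups.

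For a fixed number of groups of comparable size, three rankings reveal the groups of almost all the candidates they have in common, and two rankings in general do not. With $T$ rankings and $m=k/\ell$ ranks per group, there is an all-or-nothing threshold in the number of groups. It lies at $\ell\asymp\log m$ for $T=3$ and at $\ell\asymp m^{(T-3)/2}$ for $T\ge4$. Below it, an $O(Tk^2)$-time algorithm has accuracy $1-o(1)$. Above it, there are constraints under which every algorithm has accuracy $o(1)$. For two groups, we show that no other way of interleaving avoids the leak: any collection of rankings that respects the in-group orders, and gives each rank to the minority less than half of the time, identifies every minority candidate in it.
\end{abstract}

\section{Introduction}

Fair ranking algorithms use a protected attribute of the candidates to guarantee each group a share of the top ranks \citep{ZBC17,CSV18,GAK19}. The attribute may be caste, religion or disability, and candidates may disclose it to the ranking platform on the understanding that recruiters will not see it. The platform can leave the attribute off the published lists, but the order of the names still depends on it.

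\citet{GDL22} observed that a deterministic ranking gives the best ranks to the same groups every time. In their motivating example, several companies hire from one pool of candidates. They proposed drawing the ranking from a distribution $\cD$, which they singled out by three axioms. A sample from $\cD$ meets given lower and upper bounds on the representation of each group, lists each group in its own order of merit, and interleaves the groups uniformly at random. Every rank is equally likely to go to a given group, so a company learns nothing about a candidate's group from her position in its list.

Now suppose that two companies compare their lists. If two candidates appear in opposite orders, then they certainly belong to different groups. This suggests our question: \emph{how many rankings does it take to recover the groups?} The observer knows neither the in-group orders nor the group of any candidate.

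Let $T$ be the number of rankings and $m=k/\ell$ the average number of ranks per group. The answer is governed by
\begin{equation}\label{eq:theta}
\theta_2(m)=1,\qquad \theta_3(m)=\log m,\qquad \theta_T(m)=m^{(T-3)/2}\quad(T\ge4).
\end{equation}
If $\ell/\theta_T(m)\to0$ and every group receives $\Theta(m)$ ranks, then a simple algorithm correctly groups almost all the candidates who appear in all $T$ rankings. If this ratio stays bounded away from zero, then there are constraints under which no algorithm does so. If it tends to infinity, then under those constraints no algorithm gets even a constant fraction right. Hence the answer is exactly three for a fixed number of groups, and exactly $\lfloor2\beta\rfloor+4$ for $\ell=m^\beta$ groups with $\beta>0$. For example, six rankings separate $\sqrt k$ groups.

In Section~\ref{sec:model} we set up the problem and show that, for two groups, the leak follows from in-group consistency and a per-rank guarantee alone (Theorem~\ref{thm:two}). Section~\ref{sec:upper} gives the algorithm for $\cD$ (Theorem~\ref{thm:upper}). It also shows that two rankings suffice for a fixed number of groups if the constraints leave a gap much larger than $\sqrt k$ (Theorem~\ref{thm:gap}). Section~\ref{sec:lower} proves the matching lower bound (Theorem~\ref{thm:lower}), and Section~\ref{sec:conclusion} discusses limitations and open problems.

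\section{Related Work}

The distribution $\cD$ and its per-rank guarantee are due to \citet{GDL22}. Later work combines ex-post group fairness with individual fairness \citep{GMDL23}, and uses the group assignments of $\cD$ inside a Plackett--Luce model \citep{GBDL23}. These papers are concerned with producing fair rankings. We are not aware of earlier work on what repeated samples disclose.

Fairness can conflict with privacy in classification. \citet{CS21} show that fair training can increase the risk of membership inference, and \citet{FAG23} use the fairness constraint to improve a given guess of the sensitive attributes. On the other hand, \citet{ADB22} show that group fairness can protect against attribute inference from a model's prediction, much as it does for a single sample from $\cD$. \citet{RLT14} infer private attributes from a ranked database by issuing chosen queries. Our observer is passive and has no initial guess.

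Closest to our problem is the work of \citet{HG12} on riffled independence, where disjoint sets of items are ranked independently and then interleaved. They learn the hidden partition by estimating the mutual information between the rank of one item and the relative order of two others. Their guarantee uses a number of samples polynomial in the number of items, and it needs this information to be positive for enough triples inside each part. Under $\cD$ it is zero for all such triples, and we work with a constant number of samples. \citet{BD92} read the packets of a riffle shuffle off its rising sequences, which requires knowing the order before the shuffle. \citet{BGK04} separate interleaved Markov chains using one long sequence in which every symbol recurs. Finally, \citet{KNW22} conjecture that the difficulty of tracking unlabeled Brownian particles depends on the dimension, with dimension two being critical. The three cases in \eqref{eq:theta} have a similar origin, with $T-1$ as the dimension, although the models are different.

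\section{Group Recovery in Ranking}\label{sec:model}

The items are partitioned into $\ell\ge2$ groups, each with an \emph{in-group ranking}. We write $(j,r)$ for the $r$-th item of group $j$. A top-$k$ ranking is \emph{in-group consistent} if, for every $j$, the ranks assigned to group $j$ hold $(j,1),(j,2),\ldots$ in this order. Such a ranking is determined by its \emph{group assignment} $Y\in[\ell]^k$, where $Y_i$ is the group at rank $i$. Its \emph{group representation} $X$ records the number $X_j$ of ranks assigned to each group $j$. A representation is \emph{group-fair} if $L_j\le X_j\le U_j$ for all $j$. We assume that one exists and that group $j$ has at least $U_j$ items.

\begin{definition}[\citealp{GDL22}]
To sample from $\cD$, draw $X$ uniformly from the group-fair representations, draw $Y$ uniformly from the group assignments with representation $X$, and output the in-group consistent ranking with assignment $Y$.
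\end{definition}

An \emph{observer} knows $k$, $\ell$ and the constraints, and sees $T$ rankings as lists of names. Let $\pi_t(a)$ be the rank of item $a$ in ranking $t$, with $\pi_t(a)=\infty$ if $a$ is absent. For distinct items that each appear at least once, write $a\prec b$ if $\pi_t(a)\le\pi_t(b)$ for all $t$. This is a partial order that the observer can compute. If the rankings are in-group consistent, then any two items of the same group are comparable.

\subsection{Two Groups with Arbitrary Interleaving}

A central property of $\cD$ is that $L_j/k\le\Pr[Y_i=j]\le U_j/k$ at every rank $i$ \citep{GDL22}. One might hope to keep this property and hide the groups by interleaving them in another way. For two groups with $U_1<k/2$, this is impossible.

\begin{theorem}\label{thm:two}
Let $\ell=2$. There is an $O(Tk^2)$-time algorithm that, given $T$ in-group consistent rankings, labels each item in them with a group and has the following guarantees.
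\begin{enumerate}
\item[(a)] If every rank is assigned to group $1$ in fewer than $T/2$ of the rankings, then every label is correct.
\item[(b)] If the rankings are independent and each satisfies $\Pr[Y_i=1]\le p$ for all $i$, where $0<p<1/2$, then the expected number of ranks that ever hold a mislabeled item is at most $k\,(4p(1-p))^{T/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
At most $2k$ items appear. Join two of them by an edge if they are incomparable under $\prec$. Every edge joins the two groups, so the two color classes of a connected component are its intersections with the groups. (One class is empty if the component is a single item.) In each component, the algorithm gives label $1$ to the class with fewer total appearances in the rankings, breaking ties arbitrarily, and label $2$ to the other class.

Suppose that $a$ and $b$ are adjacent and $c$ lies in another component. Then $c$ is comparable to both and cannot lie between them, so $a\prec c$ if and only if $b\prec c$. Hence, as in any partial order, the components can be numbered $C_1,\ldots,C_q$ so that $a\prec c$ whenever $a$ is in an earlier component than $c$. A ranking that contains an item of $C_q$ lists all of $C_1,\ldots,C_{q-1}$ first, in this order. Some ranking does contain such an item, so $|C_1|+\cdots+|C_{q-1}|<k$, and therefore every ranking does. Thus $[k]$ splits into intervals $B_1,\ldots,B_q$ such that every ranking fills $B_h$ with items of $C_h$.

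Let $f_i$ be the number of rankings that assign rank $i$ to group $1$. The component $C_h$ is labeled correctly whenever $\sum_{i\in B_h}f_i<T|B_h|/2$. This proves (a).

For (b), let $z=(1-p)/p>1$. If $C_h$ is mislabeled, then convexity gives $\sum_{i\in B_h}z^{f_i-T/2}\ge|B_h|$. The expected total length of such intervals is therefore at most
\[
\sum_{i\in[k]}\E\big[z^{f_i-T/2}\big]\le k\left(\frac{1-p+pz}{\sqrt z}\right)^T=k\,(4p(1-p))^{T/2}.\qedhere
\]
\end{proof}

\begin{remark}
Part (a) is deterministic, so it also applies when the platform coordinates the rankings that it shows to different companies. It matters that group $1$ is a strict minority. If ranks $2r-1$ and $2r$ always hold $(1,r)$ and $(2,r)$ in an independent random order, then no number of samples tells these two items apart.
\end{remark}

\section{Recovering the Groups from Samples of $\cD$}\label{sec:upper}

From now on, the $T$ rankings are independent samples from $\cD$. Let $V$ be the set of items that appear in all of them. The observer outputs a partition of $V$.

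\begin{definition}[Accuracy]
Given a matching between the parts of the partition and the groups, an item is \emph{correct} if its part is matched to its group. The \emph{accuracy} of the partition is the largest fraction of $V$ that is correct under any matching.
\end{definition}

Recall that $m=k/\ell$. The constraints are \emph{balanced} if $m/\kappa\le L_j\le U_j\le\kappa m$ for all $j$, where $\kappa>1$ is a constant. In that case $|V|\ge k/\kappa$. All limits are taken as $m\to\infty$ with $T$ and $\kappa$ fixed, and $\ell$ may depend on $m$.

\subsection{Three or More Rankings}

For $a,b\in V$, let $d(a,b)=\max_t|\pi_t(a)-\pi_t(b)|$. Algorithm~\ref{alg:link} links items that are nearest neighbors in this distance. It uses neither $\ell$ nor the constraints, and it runs in time $O(Tk^2)$.

\begin{algorithm}[t]
\KwIn{Rankings $\pi_1,\ldots,\pi_T$}
\For{$a\in V$}{
$\mathrm{next}(a):=$ an item $b\in V$ with $a\prec b$ that minimizes $d(a,b)$, if there is one\;
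$\mathrm{prev}(a):=$ an item $b\in V$ with $b\prec a$ that minimizes $d(a,b)$, if there is one\;
}
Link $a$ to $b$ whenever $\mathrm{next}(a)=b$ and $\mathrm{prev}(b)=a$\;
\Return the partition of $V$ into the paths formed by the links\;
\caption{Recovering the groups by linking nearest neighbors}
\label{alg:link}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $T\ge3$. If the constraints are balanced and $\ell/\theta_T(m)\to0$, then Algorithm~\ref{alg:link} has expected accuracy $1-o(1)$.
\end{theorem}

The proof conditions on the group representations. The theorem therefore holds for any distribution on the group-fair representations, including that of the approximate sampler of \citet{GDL22}.

\subsubsection{Overview of Algorithm~\ref{alg:link} and the proof of Theorem~\ref{thm:upper}}

View each item $a$ as the point $(\pi_1(a),\ldots,\pi_T(a))$. Each group traces an increasing curve in $[k]^T$, and the algorithm follows this curve unless another group comes close to it. We ignore the two ends of each curve, where this happens often.

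The displacement between two curves behaves like a random walk in $T-1$ dimensions. Such a walk visits the origin between times $\eps m$ and $m$ with probability of order $1/\theta_T(m)$, and each group has $\ell-1$ others to avoid. For $T\ge4$, a first-moment bound gives the right order (Lemma~\ref{lem:four}). For $T=3$, the expected number of visits need not be small. We then use the classical observation that one visit of a planar walk brings about $\log m$ more (Lemma~\ref{lem:three}); see \citet{ET60} for the case of simple random walk.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

We use two standard estimates. The second holds for every sum of independent Bernoulli variables, and hypergeometric variables are distributed as such sums.

\begin{fact}[\citealp{Hoe63}; see \citealp{Pit97} for (b)]\label{fact}
Let $H$ be a binomial or hypergeometric variable with sample size $u$, mean $\mu$ and variance $\sigma^2>0$.
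\begin{enumerate}
\item[(a)] For $y>0$, $\Pr[|H-\mu|\ge y]\le2e^{-2y^2/u}$.
\item[(b)] For every integer $z$, $|\Pr[H=z]-\sigma^{-1}\varphi((z-\mu)/\sigma)|\le C_0/\sigma^2$, where $\varphi$ is the standard normal density and $C_0$ is an absolute constant.
\end{enumerate}
In particular, $\Pr[H=z]=O(1/\sigma)$ always, and $\Pr[H=z]=\Theta(1/\sigma)$ if $\sigma\to\infty$ and $|z-\mu|=O(\sigma)$.
\end{fact}

Fix $0<\eps\le1/(4\kappa^3)$. Implicit constants may depend on $T$, $\kappa$ and $\eps$. Condition on the representations $x^1,\ldots,x^T$ of the rankings; our bounds are uniform in them. The \emph{core} of group $j$ consists of the items $(j,r)$ with $\eps m\le r\le\min_tx^t_j-\eps m$. Call the group \emph{broken} if some two consecutive items of its core are not linked.

In each ranking, the ranks of group $j$ form a uniformly random subset of $[k]$ of size $x=x_j^t\ge m/\kappa$. The spacings of such a subset are identically distributed. Hence, for consecutive items $a,a^+$ of the group and any integer $g\ge0$,
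\begin{equation}\label{eq:gap}
\Pr[\pi_t(a^+)-\pi_t(a)>g]=\Pr[\text{the subset avoids }[g]]\le e^{-gx/k}\le e^{-g/(\kappa\ell)}.
\end{equation}
Let $w=\lceil\ell\log^2m\rceil$. Let $\cG$ be the event that, for every ranking $t$ and group $j$,
\begin{itemize}
\item consecutive items of group $j$ in the ranking are at most $w$ ranks apart, and
\item for all $i$, the number of its items in the top $i$ ranks is within $\sqrt m\log m$ of $ix^t_j/k$.
\end{itemize}
Since $k$ is at most polynomial in $m$, a union bound with \eqref{eq:gap} and Fact~\ref{fact}(a) gives $\Pr[\cG]=1-o(1)$. On $\cG$ we have
\begin{equation}\label{eq:position}
\pi_t(j,r)/k=r/x_j^t+o(1).
\end{equation}
Call a rank $i$ \emph{interior} if $\eps/(2\kappa)\le i/k\le1-\eps/(2\kappa)$. Since $w=o(k)$, on $\cG$ every rank within $w$ of the rank of a core item is interior.

\begin{lemma}\label{lem:reduce}
On $\cG$, if $b$ groups are broken, then the accuracy is at least $1-3\kappa\eps-\kappa^2b/\ell$.
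\end{lemma}
\begin{proof}
The core of an unbroken group is a contiguous segment of one path. By \eqref{eq:position}, in the first ranking every core starts by rank $(\kappa\eps+o(1))k$ and ends no earlier than rank $(\kappa^{-2}-\eps/\kappa-o(1))k$. By the choice of $\eps$, every core starts before every other core ends. Paths increase in $\pi_1$, so no path contains two unbroken cores. Match each unbroken group to the path that contains its core. At most $3\eps m$ items of $V$ in each group lie outside its core, each group has at most $\kappa m$ items in $V$, and $|V|\ge\ell m/\kappa$. The bound follows.
\end{proof}

\begin{lemma}\label{lem:foreign}
If consecutive items $a,a^+\in V$ of a group are not linked, then there are $a'\in\{a,a^+\}$ and an item $b\in V$ of another group with $d(a',b)\le d(a,a^+)$.
\end{lemma}
\begin{proof}
We have $a\prec a^+$. If $b=\mathrm{next}(a)\ne a^+$, then $d(a,b)\le d(a,a^+)$. All later items of the same group are strictly farther from $a$ than $a^+$ is, so $b$ belongs to another group. The case $\mathrm{prev}(a^+)\ne a$ is symmetric.
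\end{proof}

\begin{lemma}\label{lem:anti}
Let $a,b\in V$ belong to different groups, and let $u\ge1$. For every $t$,
\[
\Pr\big[\pi_t(b)\text{ is interior and }|\pi_t(a)-\pi_t(b)|\le u\ell\big]=O(u/\sqrt m).
\]
\end{lemma}
\begin{proof}
Let $b=(j',s)$ and $x=x^t_{j'}$. For an interior rank $i$, we have $\Pr[\pi_t(b)=i]=(x/k)\Pr[H=s-1]$, where $H$ counts the elements below $i$ in a random $(x-1)$-subset of $[k]\setminus\{i\}$. Since $k-x\ge k/(2\kappa)$, the variance of $H$ is $\Theta(m)$. So $\Pr[\pi_t(b)=i]=O(1/(\ell\sqrt m))$.

Let $h$ be the position of $a$ once group $j'$ is deleted from the ranking. It is independent of the set of ranks assigned to $j'$, and hence of $\pi_t(b)$. Exactly $\pi_t(b)-s$ items of other groups precede $b$. Therefore $|\pi_t(a)-\pi_t(b)|\le u\ell$ implies $|\pi_t(b)-s-h|\le u\ell$. Given $h$, this leaves at most $2u\ell+1$ values for $\pi_t(b)$.
\end{proof}

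\begin{lemma}\label{lem:four}
For every group $j$, $\Pr[\cG\text{ holds and }j\text{ is broken}]=O(\ell m^{(3-T)/2})$.
\end{lemma}
\begin{proof}
Fix consecutive core items $a,a^+$. Suppose that $\cG$ holds and that they are not linked. Let $u=\lceil d(a,a^+)/\ell\rceil$, and let $t_0$ be a ranking that attains $d(a,a^+)$. In that ranking, $a$ and $a^+$ are more than $(u-1)\ell$ ranks apart. Lemma~\ref{lem:foreign} gives $a'\in\{a,a^+\}$ and an item $b\in V$ of another group that is within $\min\{u\ell,w\}$ ranks of $a'$ in every ranking. In particular, all ranks of $b$ are interior.

Take a union bound over $u$, $t_0$ and $a'$. Given ranking $t_0$, there are at most $2u\ell$ choices for $b$, and Lemma~\ref{lem:anti} applies independently to the other $T-1$ rankings. By \eqref{eq:gap}, the probability is at most
\[
2T\sum_{u\ge1}e^{-(u-1)/\kappa}\cdot2u\ell\cdot O(u/\sqrt m)^{T-1}=O\big(\ell m^{(1-T)/2}\big).
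\]
The core has at most $\kappa m$ consecutive pairs.
\end{proof}

For $T=3$ we need a better bound. Fix two groups $j\ne j'$, and delete all other groups from each ranking. This leaves lists of lengths $n_t=x^t_j+x^t_{j'}$. Let $Z_t(n)$ count the items of group $j$ among the first $n$ entries of list $t$. Put $p_t=x^t_j/n_t$ and $n_*=\min_tn_t$. Each $p_t$ is bounded away from $0$ and $1$. Say that $j$ \emph{meets} $j'$ if, for some $n\in[\eps m,n_*-\eps m]$,
\begin{equation}\label{eq:meet}
|Z_t(n)-Z_1(n)|\le2w\quad\text{for all }t.
\end{equation}

\begin{lemma}\label{lem:meet}
On $\cG$, every broken group meets some other group.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:foreign} gives a core item $(j,r)$ and an item $(j',s)\in V$ at distance at most $w$. Let $s_t$ be the number of items of group $j'$ that precede $(j,r)$ in ranking $t$. Then $|s_t-s|\le w$ and $Z_t(r+s_t)=r$. For $n=r+s$, it follows that $|Z_t(n)-r|\le w$ for all $t$. Also $\eps m\le n\le(x^t_j-\eps m)+x^t_{j'}$ for all $t$.
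\end{proof}

\begin{lemma}\label{lem:three}
If $T=3$ and $\ell\le\log m$, then $\Pr[j\text{ meets }j']=O(1/\log m)$.
\end{lemma}
\begin{proof}
Let $\nu$ be the first $n\in[\eps m,n_*-\eps m]$ at which \eqref{eq:meet} holds and $|Z_t(n)-np_t|\le\sqrt m\log m$ for all $t$. Set $\nu=\infty$ if there is no such $n$. This is a stopping time for $(Z_1,Z_2,Z_3)$. By Fact~\ref{fact}(a),
\[
\Pr[j\text{ meets }j']\le\Pr[\nu<\infty]+o(1/\log m).
\]
Let $R$ count the integers $n\in[\eps m,n_*-\eps m/2]$ with $Z_1(n)=Z_2(n)=Z_3(n)$. For each such $n$, the three variables are independent and hypergeometric with variance $\Theta(m)$. They agree with probability $O(1/m)$, so $\E[R]=O(1)$.

Now condition on a finite value of $\nu$ and on the three lists up to position $\nu$. The definition of $\nu$ forces $p_t=p_1+O(\log m/\sqrt m)$, because $w=O(\log^3m)$. The fraction of group $j$ in the rest of list $t$ is then
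\[
p_t-\frac{Z_t(\nu)-\nu p_t}{n_t-\nu}=p_1+O(\log m/\sqrt m).
\]
Let $m^{1/4}\le u\le m^{1/2}$. The increments $Z_t(\nu+u)-Z_t(\nu)$ are independent and hypergeometric with variance $\Theta(u)$. The means of the three variables $Z_t(\nu+u)$ differ by $O(w+\log m)=o(\sqrt u)$. By Fact~\ref{fact}(b), each of them equals any given integer within $\sqrt u$ of the first mean with probability $\Omega(1/\sqrt u)$. So they agree with probability $\Omega(1/u)$. Summing over $u$ gives $\E[R\mid\nu<\infty]=\Omega(\log m)$. Hence $\Pr[\nu<\infty]=O(1/\log m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $j$, the probability that $\cG$ holds and $j$ is broken is $O(\ell/\theta_T(m))=o(1)$. This is Lemma~\ref{lem:four} for $T\ge4$, and it follows from Lemmas~\ref{lem:meet} and~\ref{lem:three} for $T=3$. By Lemma~\ref{lem:reduce}, the expected accuracy is at least $1-3\kappa\eps-o(1)$. Since $\eps$ can be taken arbitrarily small, the theorem follows.
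\end{proof}

\subsection{Two Rankings under Loose Constraints}

\citet{GDL22} measure the gap in the constraints by
\[
\Delta=\min\left\{\left\lfloor\frac{k-\sum_jL_j}{\ell}\right\rfloor,\ \left\lfloor\frac{\sum_jU_j-k}{\ell}\right\rfloor,\ \min_j\left\lfloor\frac{U_j-L_j}{2}\right\rfloor\right\}.
\]
A large gap helps their random-walk sampler. It also helps the observer, because the representation then varies between samples and the curves of different groups drift apart.

\begin{theorem}\label{thm:gap}
Let $T=2$ and let $\ell$ be fixed. If the constraints are balanced and $\Delta/\sqrt k\to\infty$, then Algorithm~\ref{alg:link} has expected accuracy $1-o(1)$.
\end{theorem}

This covers constraints that allow each group a fixed share of the ranks plus or minus $\eta k$, where $\eta>0$ is a constant smaller than every share.

\begin{lemma}\label{lem:boundary}
Let $\Delta\ge1$. For every $j$ and every integer $0\le v\le\Delta/2$, both $\Pr[X_j=L_j+v]$ and $\Pr[X_j=U_j-v]$ are at most $2e/\Delta$.
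\end{lemma}
\begin{proof}
Let $N(s)$ count the integer vectors $(z_h)_{h\ne j}$ with $0\le z_h\le U_h-L_h$ and sum $s$. Then $P(v):=\Pr[X_j=L_j+v]$ is proportional to $N(k-\sum_hL_h-v)$ for $0\le v\le\Delta$. Give weight $z_h$ to each pair $(z,h)$ with $z_h\ge1$, and map it injectively to $(z',h)$, where $z'$ is $z$ with coordinate $h$ decreased by one. The weight equals $z'_h+1$, so summing gives $sN(s)\le(s+\ell-2)N(s-1)$.

For $v<\Delta$ we have $s=k-\sum_hL_h-v>(\ell-1)\Delta$, and therefore $P(v)\le(1+1/\Delta)P(v+1)$. So each of $P(v),\ldots,P(\Delta)$ is at least $P(v)/e$. These probabilities sum to at most one, which proves the first bound. The second follows in the same way from the variables $U_h-X_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Lemmas~\ref{lem:reduce} and~\ref{lem:meet} also hold for $T=2$. It therefore suffices to show, for fixed $\eps$, that $j$ meets $j'$ with probability $o(1)$, now averaged over the representations.

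Given the representations, let $D_t=\max_{n\le n_t-\eps m}|Z_t(n)-np_t|$. The fraction of group $j$ in the unread part of list $t$ is a martingale, and hence so is $(Z_t(n)-np_t)/(n_t-n)$. Doob's $L^2$ inequality gives $\E[D_t^2]=O(m)$. If $j$ meets $j'$, then $\eps m|p_1-p_2|\le2w+D_1+D_2$, where $w=O(\log^2m)$. So for every constant $A\ge1$,
\[
\Pr[j\text{ meets }j']\le O(1/A^2)+\Pr\big[|p_1-p_2|\le A/\sqrt m\big].
\]
Let $X$ be the first representation. Condition on the second representation and on the coordinates of $X$ other than $j$ and $j'$. Then $X_j$ is uniform on an interval of integers, and the last event confines it to $O(A\sqrt m)$ values. The interval has more than $y$ elements whenever $X_j-L_j\ge y$ and $U_{j'}-X_{j'}\ge y$. By Lemma~\ref{lem:boundary}, for an integer $1\le y\le\Delta/2$ it has at most $y$ elements with probability $O(y/\Delta)$. The last probability above is thus $O(A\sqrt m/y+y/\Delta)$, which is $o(1)$ for $y=\lceil(\Delta\sqrt m)^{1/2}\rceil$. Since $A$ is arbitrary, the theorem follows.
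\end{proof}

\section{Limits of Group Recovery}\label{sec:lower}

We now show that the conditions in Theorems~\ref{thm:upper} and~\ref{thm:gap} cannot be weakened. We use constraints that ask for nearly equal representation. Let $m$ and $\Delta$ be integers, let $k=\ell m$, and set
\begin{equation}\label{eq:instance}
L_j=m-\Delta,\qquad U_j=m+\Delta\qquad\text{for all }j\in[\ell].
\end{equation}
Each group has $m+\Delta$ items. Names are assigned to the items by a uniformly random bijection, so that a name carries no information. The observer has unlimited computing power.

\begin{theorem}\label{thm:lower}
Let $T\ge2$, $\Delta=\Theta(\sqrt m)$ and $\theta=\theta_T(m)$. Under the constraints \eqref{eq:instance}, the following hold for every observer.
\begin{enumerate}
\item[(a)] If $\ell/\theta$ is bounded away from zero, then the expected accuracy is at most $1-\Omega(1)$.
\item[(b)] If $\ell/\theta\to\infty$, then the expected accuracy is $o(1)$.
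\end{enumerate}
If we assume only $\Delta=O(\sqrt m)$, which allows $\Delta=0$, then (a) and (b) hold with $\theta=\theta_{T+1}(m)$.
\end{theorem}

\begin{corollary}
The least $T\ge2$ for which expected accuracy $1-o(1)$ is achievable under all balanced constraints is $3$ when $\ell\ge2$ is fixed. It is $\lfloor2\beta\rfloor+4$ when $\ell=\Theta(m^\beta)$ for a constant $\beta>0$.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}(a), it is the least $T$ with $\ell/\theta_T(m)\to0$.
\end{proof}

\subsection{Overview of the proof of Theorem~\ref{thm:lower}}

If the curves of two groups touch, we can exchange the two labels from that point on without changing what the observer sees. Exchanging the tails of two paths goes back to \citet{KM59}, and we count the exchanges as in the switching method for random graphs \citep{MW90}. Suppose that the observer correctly puts two items together, one on each side of the point of contact. After the exchange it still puts them together, and is now wrong (Lemma~\ref{lem:switch}). A second-moment argument shows that a typical group touches each of many other groups with probability $\Omega(1/\theta)$ (Lemma~\ref{lem:partners}). When $\ell/\theta$ is large, the wrong pairs therefore far outnumber the correct ones.

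\subsection{Proof of Theorem~\ref{thm:lower}}

A \emph{configuration} $\mathbf y=(y^1,\ldots,y^T)$ lists the group assignments of the $T$ rankings. If all its representations are group-fair, then its probability is proportional to
\begin{equation}\label{eq:weight}
\prod_{t\in[T]}\prod_{j\in[\ell]}x^t_j!\,.
\end{equation}
Its \emph{pattern} records which positions $(t,i)\in[T]\times[k]$ hold the same item. Since the names are random, the distribution of the observer's input given $\mathbf y$ depends only on the pattern. Identify each item of $V$ with its rank in the first ranking. The output is then a function of the pattern and of an independent random seed. Our bounds are uniform in the seed, so we assume that the output is a function of the pattern alone.

Fix $\eps$ such that $1/\eps$ is an integer and $\eps\le1/(14T)$. We treat both versions of the theorem together by setting
\[
(\rho,T')=(\eps\Delta,\,T-1)\ \text{ if }\theta=\theta_T(m),\qquad(\rho,T')=(0,\,T)\ \text{ if }\theta=\theta_{T+1}(m).
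\]
In both versions $\theta=\theta_{T'+1}(m)$. Implicit constants may depend on $T$, $\eps$ and the constants in the assumption on $\Delta$.

For $1\le h\le1/\eps-2$, the \emph{window} $I_h$ is the set of integers in $(h\eps m,(h+1)\eps m]$. Two items $(j,u)$ and $(j,u')$ \emph{straddle} $I_h$ if $u\le h\eps m$ and $u'>(h+1)\eps m$. A \emph{cut} for an ordered pair of groups $(j,j')$ in a window $I$ is a pair $(r,s)$ with $r\in I$ and $|r-s|\le\rho$ such that, in every ranking, exactly $s$ items of group $j'$ precede $(j,r)$. A group $j$ is \emph{central} if $|x^t_j-m|\le\Delta-\rho$ for all $t$. Let $W_{j,I}$ be the number of groups $j'\ne j$ such that $j$ and $j'$ are both central and $(j,j')$ has a cut in $I$.

Let $S_{j,I}$ count the pairs of items of group $j$ that straddle $I$ and that the observer puts in the same part. Let $F$ count the pairs of items from different groups that it puts in the same part.

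\begin{lemma}\label{lem:switch}
There is a constant $C$ such that, for every observer and every window $I$,
\[
\E\Big[\sum_{j\in[\ell]}W_{j,I}\,S_{j,I}\Big]\le C\,\E[F].
\]
\end{lemma}
\begin{proof}
The left side is the sum of $\Pr[\mathbf y]$ over all tuples $(\mathbf y,i,i',j')$ in which the ranks $i<i'$ of the first ranking hold a pair counted by some $S_{j,I}$, and $j'$ is counted by $W_{j,I}$. Given such a tuple, take the cut $(r,s)$ for $(j,j')$ in $I$ with the smallest $r$. In every ranking, exchange the labels $j$ and $j'$ at all ranks after that of $(j,r)$. Call the resulting configuration $\mathbf y'$.

For every $v\ge1$, the exchange renames $(j,r+v)$ as $(j',s+v)$ and conversely, in the same way in all rankings. So $\mathbf y'$ has the same pattern as $\mathbf y$, and the observer still puts ranks $i$ and $i'$ together. In $\mathbf y'$ these ranks belong to groups $j$ and $j'$, respectively, so this pair is counted by $F$.

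The new representations of $j$ and $j'$ in ranking $t$ are $x^t_{j'}+(r-s)$ and $x^t_j-(r-s)$. They lie in $[m-\Delta,m+\Delta]$, since both groups were central and $|r-s|\le\rho$. Their sum $n_t$ is unchanged, and the two groups contribute the factor $n_t!/\binom{n_t}{x^t_j}$ to \eqref{eq:weight}. Both before and after the exchange, the representation of $j$ is within $\Delta=O(\sqrt{n_t})$ of $n_t/2$. Both binomial coefficients are thus within a constant factor of the middle one, which gives $\Pr[\mathbf y]\le C\Pr[\mathbf y']$.

It remains to check that $(\mathbf y',i,i')$ determines the tuple. The labels at ranks $i$ and $i'$ give $j$ and $j'$. The exchange changes nothing up to and including $(j,r)$ in any ranking, so $(r,s)$ is still the first cut for $(j,j')$ in $I$. Repeating the exchange at this cut recovers $\mathbf y$.
\end{proof}

\begin{lemma}\label{lem:partners}
There is a constant $0<c\le1$ such that, for all large $m$, every group $j$, every window $I$ and every $M$,
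\[
\Pr[W_{j,I}\ge M]\ge(1-7T\eps)\,\Pr\big[\mathrm{Bin}(\lceil(\ell-1)/2\rceil,\,c/\theta)\ge M\big].
\]
\end{lemma}
\begin{proof}
\textbf{Central groups.} If $\rho=0$, then every group is central. Suppose that $\rho=\eps\Delta$. For $|z|\le\Delta$, the probability that $X_j=m+z$ is proportional to the probability that $\ell-1$ independent uniform integers from $[-\Delta,\Delta]$ sum to $-z$. This convolution is symmetric and log-concave, so the probability is nonincreasing in $|z|$. Hence
\[
\Pr[|X_j-m|>\Delta-\rho]\le\frac{2\lceil\eps\Delta\rceil}{2\Delta+1}\le2\eps.
\]
So each group fails to be central with probability at most $2T\eps$. By Markov's inequality, with probability at least $1-6T\eps$, group $j$ and at least half of the other groups are central. Fix representations with this property.

\textbf{Conditioning on group $j$.} Generate ranking $t$ as follows. Each group $h$ draws $x^t_h$ independent uniform \emph{marks} from $[0,1]$ and gives the $r$-th smallest to its $r$-th item. The items are then sorted by their marks. Let $\tau_t(r)$ be the mark of $(j,r)$. For $r\le r'$ in $I$, put
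\[
q_t(r,r')=\min\Big\{1,\big(m(\tau_t(r')-\tau_t(r))\big)^{-1/2}\Big\},\qquad\Gamma=\sum_{u=1}^mu^{-T'/2},
\]
with $q_t(r,r)=1$. We claim that, for a large enough constant $A$, the following both hold with probability at least $1-\eps$:
\begin{gather}
|\tau_t(r)-r/m|\le A/\sqrt m\quad\text{for all }t\in[T],\ r\in I,\label{eq:marks1}\\
\sum_{r\le r'\text{ in }I}\ \prod_{t=1}^{T'}q_t(r,r')\le Am\Gamma.\label{eq:marks2}
\end{gather}
The empirical distribution function of $x$ uniform marks deviates from the identity by more than $y$ with probability at most $2e^{-2xy^2}$ \citep{Mas90}. Since $x^t_j=m+O(\sqrt m)$, this gives \eqref{eq:marks1}. For $u\ge2$, the difference $\tau_t(r+u)-\tau_t(r)$ has the $\mathrm{Beta}(u,x^t_j+1-u)$ distribution, so its reciprocal has mean $x^t_j/(u-1)$. By Jensen's inequality, $\E[q_t(r,r+u)]=O(u^{-1/2})$. The rankings are independent, so the sum in \eqref{eq:marks2} has mean $O(m\Gamma)$, and Markov's inequality proves the claim.

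Fix marks of group $j$ that satisfy \eqref{eq:marks1} and \eqref{eq:marks2}. Whether $(j,j')$ has a cut in $I$ now depends only on the marks of $j'$, so these events are independent for different $j'$. It suffices to show that each has probability $\Omega(1/\theta)$.

\textbf{First moment.} Let $B_t(r)$ be the number of marks of $j'$ below $\tau_t(r)$. For $r\in I$, it is binomial with mean $r+O(\sqrt m)$ and variance $\Theta(m)$, by \eqref{eq:marks1}. Let $E_r$ be the event that $B_1(r)=\cdots=B_T(r)=s$ for some $s$ with $|s-r|\le\rho$. The number of cuts is the number $R$ of events $E_r$ that occur. By Fact~\ref{fact}(b),
\[
\Pr[E_r]=\Theta\big((\rho+1)m^{-T/2}\big)=\Theta\big(m^{-T'/2}\big),\qquad\E[R]=\Theta\big(m^{1-T'/2}\big).
\]

\textbf{Second moment.} Let $r<r'$, and condition on $E_r$ and on the common value $s$. The increments $B_t(r')-s$ are independent. The $t$-th is binomial with $x^t_{j'}-s=\Theta(m)$ trials and success probability $(\tau_t(r')-\tau_t(r))/(1-\tau_t(r))$. Since $\tau_t(r')\le1-\eps/2$, its variance is $\Theta(m(\tau_t(r')-\tau_t(r)))$, so it takes any given value with probability $O(q_t(r,r'))$. If $T'=T-1$, then $E_{r'}$ requires the first $T'$ increments to equal the last one. If $T'=T$, then it requires all of them to equal $r'-r$. In both cases,
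\[
\Pr[E_{r'}\mid E_r]=O\Big(\prod_{t=1}^{T'}q_t(r,r')\Big).
\]
Now \eqref{eq:marks2} gives $\E[R^2]=O(m^{1-T'/2}\,\Gamma)$. Therefore
\[
\Pr[R>0]\ge\frac{\E[R]^2}{\E[R^2]}=\Omega\big(m^{1-T'/2}/\Gamma\big)=\Omega(1/\theta),
\]
because $\Gamma$ has order $\sqrt m$, $\log m$ and $1$ for $T'=1$, $T'=2$ and $T'\ge3$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part (a).} Take $\eps=1/(14T)$ and $I=I_1$. By Lemma~\ref{lem:partners},
\[
\Pr[W_{j,I}\ge1]\ge\tfrac12\big(1-e^{-c\ell/(4\theta)}\big)\ge\gamma
\]
for a constant $\gamma>0$. Suppose that $Q$ items are incorrect under the best matching. Modify the observer so that it splits every part with more than $4m$ items into singletons, and count all items of those parts as incorrect. Such a part had at most $m+\Delta\le2m$ correct items, so at most $2Q$ items are now incorrect.

Two correct items share a part exactly when they share a group. Hence $F\le4m\cdot2Q$, and at most $2m\cdot2Q$ pairs in $V$ from a common group are separated. Every group has at least $\eps m^2/2$ pairs in $V$ that straddle $I$. Applying Lemma~\ref{lem:switch} to the modified observer gives
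\[
\gamma\ell\eps m^2/2-4m\,\E[Q]\le8Cm\,\E[Q].
\]
So $\E[Q]=\Omega(k)$. The accuracy is at most $1-Q/k$, which proves (a).

\textbf{Part (b).} Modify the observer so that it splits every part with more than $m/\eps$ items into singletons. There are at most $\eps\ell$ such parts, each with at most $m+\Delta$ correct items, and $|V|\ge\ell(m-\Delta)$. So the accuracy falls by at most $2\eps$, and now $F\le km/\eps$.

Let $M=c\ell/(8\theta)$, which tends to infinity. The binomial variable in Lemma~\ref{lem:partners} has mean at least $2M$. By Chebyshev's inequality, $\Pr[W_{j,I}<M]\le8T\eps$ for large $m$.

Let $S$ count all pairs $(j,u),(j,u')$ with $u<u'$ that are put in the same part. At most $5\eps km$ pairs have $u'-u\le4\eps m$. Every other pair straddles the window $I=I_h$ with $h=\lceil u/(\eps m)\rceil$; this window exists because $u'\le m+\Delta\le(1+\eps)m$. There are at most $km$ such pairs. We bound their contribution according to whether $W_{j,I}<M$ for this window, and use Lemma~\ref{lem:switch}:
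\begin{align*}
\E[S]&\le5\eps km+8T\eps km+\frac1M\sum_I\E\Big[\sum_jW_{j,I}\,S_{j,I}\Big]\\
&\le\Big(13T\eps+\frac{C}{\eps^2M}\Big)km=(13T\eps+o(1))\,km.
\end{align*}
Suppose that the modified observer has accuracy $\alpha$, with $c_j$ correct items in group $j$. By the Cauchy--Schwarz inequality,
\[
S\ge\sum_j\binom{c_j}{2}\ge\frac{\alpha^2|V|^2}{2\ell}-\frac k2=(\alpha^2-o(1))\frac{km}{2}.
\]
Thus $\E[\alpha^2]\le26T\eps+o(1)$. The original observer has expected accuracy at most $2\eps+\sqrt{26T\eps}+o(1)$, and $\eps$ can be taken arbitrarily small.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A randomized ranking that fixes the order within groups and varies the order between them discloses the groups when it is sampled repeatedly. For $\cD$, we determined how many samples this takes in the worst case over balanced constraints, and a nearest-neighbor algorithm attains this number. For a minority and a majority, every in-group consistent distribution with the same per-rank guarantee has a leak of this kind.

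Our results for $\cD$ are asymptotic, and they concern the candidates who appear in all the rankings. For the exact quotas $L_j=U_j=m$, our upper and lower bounds differ by one ranking, and we leave this gap open. We also do not know the threshold when the gap $\Delta$ is much larger than $\sqrt m$ and the number of groups grows. A further question is how much randomness inside the groups, as in the model of \citet{GBDL23}, is needed to keep them hidden from a given number of samples.

\section*{Ethical Statement}

The algorithms in this paper could be used to infer protected attributes. We describe them so that platforms can assess this risk before they release several rankings of one pool. Algorithm~\ref{alg:link} outputs an unlabeled partition, but known group sizes or a few known members may be enough to name its parts. Our results do not affect the fairness guarantees of $\cD$. We used no personal data.

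\end{document}
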